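# Sharp constants for Sonnevend's curvature: the Klee-Walkup step and a linear lower bound for a fixed matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

For an $m\times n$ matrix $A$ of rank $m$, let $\Lambda(A)$ be the supremum of Sonnevend's curvature of the central path over all right-hand sides and objectives. Mut and Terlaky constructed matrices with $\Lambda(A)=\Omega(n)$ by repeating a Klee-Walkup step, which replaces a polytope by a pyramid over it. We prove that $\Lambda(A)\ge\tau_1n/2$ for *every* matrix whose equations fix no primal variable and no dual slack. Here $\tau_1=3.118\ldots$ is $2^{1/4}$ times the lemniscate constant, and the cube attains the bound. We also determine how much curvature their step can add. For every polytope given by $n$ inequalities, the supremum of the gain is an explicit elliptic integral $\tau_n$, which increases to $\pi$. Simplices show that no other construction of a polytope with one more dimension and one more inequality guarantees a larger gain in terms of $n$ alone.

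## 1 Introduction

Throughout, $A$ is a real $m\times n$ matrix of rank $m$ with columns $a_1,\dots,a_n$. Vectors $b\in\mathbb R^m$ and $c\in\mathbb R^n$ determine the pair of linear optimization (LO) problems

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}. \tag{1}$$

Products and quotients of vectors are componentwise, and norms are Euclidean. We write $e$ for the all-one vector and $e_B$ for the indicator vector of a set $B$. Call $(b,c)$ *admissible* if both problems are strictly feasible. In that case the system

$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\mu e,\qquad x,s>0 \tag{2}$$

has a unique solution for each $\mu>0$, and these solutions form the central path. Its *Sonnevend curvature* [11] is

$$K(A,b,c)=\int_0^\infty\frac{\kappa(\mu)}{\mu}\,d\mu,\qquad \kappa(\mu)=\|\mu\dot x\dot s\|^{1/2}.$$

This integral enters both upper and lower iteration bounds for predictor-corrector interior-point methods (IPMs) [12]. Following Mut and Terlaky [9], let $\Lambda(A)=\Lambda(m,n,A)$ be its supremum over admissible $(b,c)$.

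In [9], an LO problem of size $(m,n)$ over a polytope is replaced by one of size $(m+1,n+1)$ over a pyramid. The curvature is shown to grow by at least $\frac{\sqrt{19}}{40}\log2\approx0.0755$. Repeating the step reduces upper bounds to the case $n=2m$ and produces matrices with $\Lambda(A)=\Omega(n)$. We find the best constant for this step, and we show that the linear bound needs no special matrix.

Both results involve the numbers

$$\tau_n=2\big(n(n+1)\big)^{1/4}\int_0^{\pi/2}\frac{d\phi}{\sqrt{n+\sin^2\phi}}. \tag{3}$$

Gauss's formula for the arithmetic-geometric mean gives $\tau_n=\pi/\mathrm{AGM}\big(1,\cosh(\tfrac14\log(1+\tfrac1n))\big)$. Thus $\tau_n$ increases from $\tau_1=3.118\ldots$ to $\pi$.

Our first result is that the supremum of the gain in the step of [9] equals $\tau_n$, whatever the polytope and the objective. It follows that the $m$-dimensional simplex has $\Lambda=\tau_1+\dots+\tau_m$.

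Our second result concerns any matrix for which the linear equations in (1) fix no $x_j$ and no $s_j$. Fixed coordinates contribute no curvature and can be removed. For every such matrix,

$$\Lambda(A)\ge\tau_1\lceil n/2\rceil .$$

Hence the minimum of $\Lambda$ over these matrices of size $m\times2m$ is exactly $\tau_1m$, the value for the cube. Among matrices of polytopes, the cube is the only minimizer up to equivalence. For all other sizes the bound is within 1% of the minimum once $n$ is large. The proof also shows that each such matrix has data on which following the central path by line segments, in a wide primal-dual neighborhood, takes more than $n/2$ steps.

The pyramid construction is due to Deza et al. [5], who used it for the geometric curvature in analogy with the theorem of Klee and Walkup [6]. The lower bounds in [9, 11] concern specially built matrices. So do the exponential iteration bounds of Allamigeon et al. [1, 3], which are much larger but give no information about a prescribed matrix. For a prescribed matrix, or a class such as generalized flows, the known results are upper bounds [2, 4, 8, 13]. We are not aware of an earlier lower bound on $\Lambda(A)$ that grows with $n$ for all matrices, or of earlier exact values for cubes and simplices.

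Two ideas that we use come from earlier work. The link between nearly degenerate data and turns of the central path goes back to Megiddo and Shub [7] and Vavasis and Ye [13]. The description of the path by a flow of projection matrices is due to Zhao [14]. The main new tool is an inequality that gives the least possible curvature of one turn.

Section 2 collects the facts we need. Section 3 contains the results and their proofs, and Section 4 lists the questions that remain.

## 2 Sonnevend's curvature and the optimal partition

Along the central path, put

$$u=\frac{\mu\dot s}{s},\qquad v=\frac{\mu\dot x}{x}=e-u .$$

**Proposition 2.1.** ([11, 14]; see also [9, Proposition 2.2].) *Let $M$ be the orthogonal projection onto the range of $\mathrm{diag}(s)^{-1}A^T$.*

1. *We have $u=Me$. In particular, $\|u\|^2\le n$ and $e^Tv=\|v\|^2\le n$.*
2. *We have $\kappa^2=\|uv\|\le n$.*
3. *If the dual feasible set is bounded, then $u\to0$ as $\mu\to\infty$.*

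By part 2, $K$ is the integral of $\|(\log x)'(\log s)'\|^{1/2}$ in any regular parametrization of the path. From the next theorem we use only that $K$ is finite.

**Theorem 2.2.** [8] *We have $\Lambda(A)=\mathcal O(n^{3.5}\log(n+\bar\chi_A))$, where $\bar\chi_A<\infty$ is the supremum of $\|A^T(ADA^T)^{-1}AD\|$ over positive diagonal matrices $D$.*

Let $B$ be the set of indices $j$ such that $x_j>0$ in some primal optimal solution. Equivalently, $s_j=0$ in all dual optimal solutions. We refer to $B$ as the *optimal partition*. As $\mu\to0$, the central path tends to an optimal pair with $x_j>0$ for $j\in B$ and $s_j>0$ for $j\notin B$; see [10].

The next statement is implicit in [14]. We include its short proof.

**Proposition 2.3.** *Every central path has the following properties.*

1. *$\|\mu\dot u\|=\kappa^2$.*
2. *If $\omega\in\{0,1\}^n$ and $d=\|u-\omega\|$, then $\|\mu\dot u\|\le d(1+d)$. Hence $u$ is either constant or never in $\{0,1\}^n$.*
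3. *$u\to e_B$ as $\mu\to0$.*

*Proof.* Differentiating $xs=\mu e$ twice gives $\mu^2\ddot x/x+\mu^2\ddot s/s=-2uv$. The first term lies in the kernel of $M$ and the second in its range. Therefore

$$\mu\dot u=uv+\mu^2\ddot s/s=(I-2M)(uv).$$

Since $I-2M$ is orthogonal, part 1 follows.

Part 2 follows from $|u_jv_j|\le|u_j-\omega_j|(1+|u_j-\omega_j|)$ and Gronwall's inequality.

For $j\notin B$, the algebraic function $s_j$ has a positive finite limit at $0$, so its Puiseux expansion gives $u_j\to0$. In the same way $v_j\to0$ for $j\in B$. □

Call two matrices *equivalent* if one arises from the other by invertible row operations, positive scalings of columns, and a permutation of columns. Let $A^\perp$ be a matrix whose rows are a basis of $\ker A$. Matrices with no rows are allowed. We use the following consequences of (2) freely.

- Equivalent matrices have the same curves $u$, up to the order of coordinates.
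- Passing from $A$ to $A^\perp$ exchanges $x$ with $s$ and $u$ with $v$. Thus $\Lambda(A^\perp)=\Lambda(A)$.
- For a block diagonal matrix we have $\kappa^4=\kappa_1^4+\kappa_2^4$. Thus $\Lambda(A_1\oplus A_2)\le\Lambda(A_1)+\Lambda(A_2)$.
- Admissible triples $(A,b,c)$ form an open set. By the implicit function theorem, $u$ is continuous in $(A,b,c,\mu)$.

**Definition 2.4.** *The matrix $A$ is* reduced *if neither $A$ nor $A^\perp$ has a zero column. It is* polytopal *if $\ker A$ contains a positive vector.*

The first condition says that the linear equations fix no $s_j$ and no $x_j$. The second says that the dual feasible sets are bounded.

## 3 Main results

We begin with the step of [5, 9]. Consider

$$\max\{b^Ty: y\in\mathcal P\},\qquad \mathcal P=\{y: A^Ty\le c\}, \tag{4}$$

where $\mathcal P$ is bounded and strictly feasible. As in [9], the analytic center of $\mathcal P$ is placed at the origin. For $\theta>0$, the new problem is

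$$\max\{b^Ty+\theta z:\ A^Ty\le zc,\ z\le1\}. \tag{5}$$

Let $K$ and $K_\theta$ be the curvatures of (4) and (5). We denote the barrier parameter of (4) by $\nu$, and define along its central path

$$q=e^Tv,\qquad \sigma=\theta+c^Tx,\qquad \xi=\frac\nu\sigma,\qquad \delta=\frac{\xi(1-q\xi)}{1+\xi}.$$

The next proposition builds on the rescaling in [9, Proposition 3.2].

**Proposition 3.1.** *The function $\xi$ increases from $0$ to $1/n$ and satisfies $\nu\dot\xi=\xi(1-q\xi)$. Moreover,*

$$K_\theta=\int_0^\infty\big\|(uv,0)+\delta\,(-v,q)\big\|^{1/2}\,\frac{d\nu}{\nu}. \tag{6}$$

*Proof.* The point $y(\nu)$ maximizes $b^Ty+\nu\sum_j\log s_j$, while the origin maximizes $\sum_j\log s_j$. Hence $b^Ty(\nu)\ge0$. Since $\sigma=\theta+b^Ty(\nu)+n\nu$ and $\mathcal P$ is bounded, we have $0<\xi<1/n$, with limits $0$ and $1/n$ at the two ends.

From $A\dot x=0$ we get $\dot\sigma=s^T\dot x=q\in[0,n]$. This gives $\nu\dot\xi=\xi(1-q\xi)>0$.

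Put $z=1/(1+\xi)$. Substitution shows that

$$\bar x=(x,\sigma),\qquad \bar y=(zy,z),\qquad \bar s=z\,(s,\xi)$$

is the central point of (5) with parameter $\mu=z\nu=(1/\nu+1/\sigma)^{-1}$. This parameter increases from $0$ to $\infty$ with $\nu$. The derivatives with respect to $\log\nu$ are

$$(\log\bar x)'=(v,\ q\xi),\qquad (\log\bar s)'=(u-\delta e,\ \delta/\xi).$$

Their product is the vector in (6). □

**Theorem 3.2.** *For every problem (4) as above and every $\theta>0$, we have $K_\theta\le K+\tau_n$. Moreover, $K_\theta\to K+\tau_n$ as $\theta\to\infty$.*

*Proof.* Let $g=\|\delta(-v,q)\|^{1/2}=\delta^{1/2}(q(q+1))^{1/4}$. The square root of a norm is subadditive, so the function integrated against $d\nu/\nu$ in (6) lies between $|\kappa-g|$ and $\kappa+g$. By Proposition 3.1,

$$g\,\frac{d\nu}\nu=\frac{(q(q+1))^{1/4}}{\sqrt{\xi(1+\xi)(1-q\xi)}}\,d\xi. \tag{7}$$

For fixed $\xi$, the right side increases with $q\in[0,n]$. For $q=n$, its integral over $(0,1/n)$ is $\tau_n$, by the substitution $\xi=\sin^2\phi/n$. This proves the upper bound.

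For the limit, split (6) at $\nu=\sqrt\theta$, where $\xi\le\theta^{-1/2}$. On $(0,\sqrt\theta]$, the integral of $\kappa/\nu$ tends to $K$, and that of $g/\nu$ tends to $0$ by (7).

On $[\sqrt\theta,\infty)$, the integral of $\kappa/\nu$ tends to $0$. Also $\inf_{\nu\ge\sqrt\theta}q\to n$ by Proposition 2.1, so the integral of $g/\nu$ tends to $\tau_n$ by (7) and monotone convergence. The lower bound $|\kappa-g|$ now gives $\liminf K_\theta\ge K+\tau_n$. □

**Corollary 3.3.** *If $A$ is polytopal of size $m\times(m+1)$, then $\Lambda(A)=\tau_1+\dots+\tau_m$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. After scaling columns, the dual problem minimizes $\hat x^Ts$ over $\{s\ge0:e^Ts=1\}$, where $\hat x$ is any primal feasible point. If all entries of $\hat x$ are equal, the curvature is zero. Otherwise, order them so that $\hat x_{m+1}$ is largest.

Write $s_{m+1}=1-z$ and $s_j=z/m-y_j$ for $j\le m$, where $\sum_jy_j=0$. The problem then has the form (5) over an $(m-1)$-dimensional simplex with its analytic center at the origin, and

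$$\theta=\hat x_{m+1}-\frac1m\sum_{j\le m}\hat x_j>0 .$$

The inequality in Theorem 3.2 gives the upper bound. The limit in that theorem gives the lower bound, because a pyramid over a simplex is a simplex and all polytopal $m\times(m+1)$ matrices are equivalent. □

Thus, starting from a nearly worst problem on a simplex with $n$ facets, no problem over a polytope with one more dimension and one more inequality gains appreciably more than $\tau_n$.

We now turn to arbitrary matrices. By Proposition 2.3,

$$\frac{\kappa}{\mu}\,d\mu=\frac{\|du\|}{\|u(e-u)\|^{1/2}}, \tag{8}$$

so the curvature is the length of the curve $u$ in a metric that does not depend on $A$. We need the least distance between two points of $\{0,1\}^n$ in this metric. The following inequality provides it.

**Lemma 3.4.** *Let $\omega,\tilde\omega\in\{0,1\}^n$ differ only in coordinate $j$, and let $u\in\mathbb R^n\setminus\{\omega,\tilde\omega\}$. Put*

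$$d_0=\|u-\omega\|,\qquad d_1=\|u-\tilde\omega\|,\qquad \rho=\frac{d_0}{d_1},\qquad \beta=\Big(\sum_{i\ne j}(u_i-\omega_i)^2\Big)^{1/2}.$$

*Then*

$$\|u(e-u)\|\le(d_0d_1)^2\Big(\rho+\frac1\rho+\frac3{\sqrt2}\Big), \tag{9}$$

*and the inequality is strict if $\beta\ge1/4$.*

*Proof.* The left side is unchanged when a coordinate $u_i$ is replaced by $1-u_i$, so we may assume $\omega=0$. With $\lambda=u_j$,

$$\|u(e-u)\|^2\le\lambda^2(1-\lambda)^2+\beta^2(1+\beta)^2. \tag{10}$$

The complex number $\zeta=\lambda+\mathrm i\beta$ satisfies $|\zeta|=d_0$ and $|1-\zeta|=d_1$. Write $\zeta/(1-\zeta)=\rho(p+\mathrm ir)$, where $p=\cos\varphi$, $r=\sin\varphi$ and $\varphi\in[0,\pi]$. With $D=1+2\rho p+\rho^2$,

$$\lambda=\frac{\rho(p+\rho)}D,\qquad 1-\lambda=\frac{1+\rho p}D,\qquad \beta=\frac{\rho r}D,\qquad d_0d_1=\frac\rho D .$$

Let $T=\rho+1/\rho$. The right side of (10), divided by $(d_0d_1)^4$, equals

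$$(pT+1+p^2)^2+r^2(T+2p+r)^2=T^2+2Tf_1+f_2,$$

where $f_1=3p-p^3+r^3$ and $f_2=4+4r^3p-2r^4$. Their derivatives in $\varphi$ are

$$f_1'=3r^2(p-r),\qquad f_2'=4r^2(p-r)(3p+r).$$

Hence $f_1$ has its unique maximum $3/\sqrt2$ at $\varphi=\pi/4$. The function $f_2$ increases to $9/2$ at $\pi/4$, then decreases, and finally increases to $f_2(\pi)=4$. It follows that $T^2+2Tf_1+f_2\le(T+3/\sqrt2)^2$, which is (9).

Equality requires $\varphi=\pi/4$. In that case $\beta=r/(T+2p)\le(\sqrt2-1)/2<1/4$. □

**Proposition 3.5.** *Let $0<\epsilon\le1/4$, and let $\omega',\omega''\in\{0,1\}^n$ be distinct. Suppose that $\|u(\mu')-\omega'\|<\epsilon$ and $\|u(\mu'')-\omega''\|<\epsilon$, where $\mu'<\mu''$. Then*

$$\int_{\mu'}^{\mu''}\frac{\kappa(\mu)}\mu\,d\mu\ge\tau_1-6\sqrt\epsilon .$$

*If $\omega'$ and $\omega''$ differ in at least two coordinates, a constant $\eta_n>0$ depending only on $n$ can be added to the right side.*

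*Proof.* Define

$$\Psi(\rho)=\int_0^\rho\frac{dt}{\sqrt{t(t+\sqrt2)(t+1/\sqrt2)}} .$$

The substitution $t=\sqrt2\tan^2\phi$ gives $\Psi(\infty)=\tau_1$, and the substitution $t\mapsto1/t$ then gives $\Psi(1)=\tau_1/2$. Also $\Psi(\rho)\le2\sqrt\rho$.

Choose $j$ with $\omega'_j\ne\omega''_j$, and $\mu^*\in(\mu',\mu'')$ with $u_j(\mu^*)=1/2$. Use the notation of Lemma 3.4 with $\omega=\omega'$, and put $\psi(u)=\Psi(\rho)$. We have

$$\|\nabla\log\rho\|=\Big\|\frac{u-\omega}{d_0^2}-\frac{u-\tilde\omega}{d_1^2}\Big\|=\frac1{d_0d_1},\qquad \rho\Psi'(\rho)=\Big(\rho+\frac1\rho+\frac3{\sqrt2}\Big)^{-1/2}.$$

So (9) says that

$$\|\nabla\psi\|\le\|u(e-u)\|^{-1/2}. \tag{11}$$

The curve $u$ is not constant, so it avoids $\{0,1\}^n$. By (8) and (11), the curvature on $[\mu',\mu^*]$ is at least the change in $\psi$. At $\mu'$ we have $\rho\le2\epsilon$, and at $\mu^*$ we have $\rho=1$. The change is therefore at least $\tau_1/2-3\sqrt\epsilon$. The same argument applies on $[\mu^*,\mu'']$ with $\omega=\omega''$, which proves the first claim.

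Now suppose a second coordinate differs. Then the values of $\beta$ at $\mu^*$ for $\omega'$ and for $\omega''$ sum to at least $1$. By symmetry, assume the first is at least $1/2$. On $[\mu',\mu^*]$, the curve $u$ then has an arc of Euclidean length at least $1/4$ in the compact set $\{\|u\|\le\sqrt n,\ 1/4\le\beta\le1/2\}$. On this set (11) is strict, so its two sides differ by at least some $4\eta_n>0$. The arc contributes the additional $\eta_n$. □

In particular, every LO problem with a nonzero objective over a strictly feasible polytope has curvature at least $\tau_1$.

**Notation:** A central path *makes $k$ turns with accuracy $\epsilon$* if there are $\mu_0>\dots>\mu_k$ and $\omega_0,\dots,\omega_k\in\{0,1\}^n$, with consecutive vectors distinct, such that $\|u(\mu_i)-\omega_i\|<\epsilon$ for all $i$. This property survives small changes of $(A,b,c)$. We also put

$$\alpha(A)=\max_{w\in\mathbb R^m}\big|\{j:a_j^Tw<0\}\big| .$$

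A set $H$ attaining this maximum has rank $m$. Otherwise some $w'$ is orthogonal to the columns in $H$ and has $a_j^Tw'<0$ for another column, and adding a large multiple of $w'$ to $w$ enlarges $H$. If $A$ has no zero column, comparing $w$ with $-w$ for a generic $w$ shows that $\alpha(A)\ge n/2$.

**Lemma 3.6.** *Let $A$ be reduced and $\epsilon>0$. Some central path of $A$ makes at least $n/2$ turns with accuracy $\epsilon$. If $A$ is also polytopal, some central path makes $\alpha(A)$ turns with accuracy $\epsilon$, with $\omega_0=0$ and $e^T\omega_m=\alpha(A)$.*

*Proof.* We add turns one at a time. Suppose a path makes $k$ turns and $\omega_k=e_B$, where $B$ is its optimal partition. Any sufficiently small change of $(b,c)$ keeps these turns. If it changes the optimal partition to $B'\ne B$, then Proposition 2.3 supplies one more turn, with $\omega_{k+1}=e_{B'}$. It therefore suffices to find a long sequence of arbitrarily small changes, each of which alters the optimal partition.

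*The polytopal case.* Let $H=\{j:a_j^Tw<0\}$ have size $\alpha(A)$. Start with $b=0$ and $c=e-e_H$. A small positive multiple of $w$ is strictly dual feasible, and every $b$ is strictly primal feasible. The initial optimal partition is empty. The origin is a vertex of the dual polytope $\mathcal P$, and exactly the constraints in $H$ are tight there.

Choose faces $\mathcal P=F_0\supset F_1\supset\dots\supset F_m=\{0\}$ with $\dim F_i=m-i$. For $i=1,\dots,m$, add to $b$ a small positive multiple of the sum of the columns whose constraints are tight on $F_i$. This changes the dual optimal face from $F_{i-1}$ to $F_i$, and so changes the optimal partition. After $m$ steps the partition is $H$.

The primal optimal face is now $\{x\ge0:Ax=b,\ x_j=0\text{ for }j\notin H\}$. It is bounded, since the dual is strictly feasible. It contains a point that is positive on $H$, so its dimension is $|H|-m$.

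Choose a complete flag of its faces, ending at a vertex. For each successive face, add a small positive number to those $c_j$ for which $x_j$ vanishes on that face. The data remain admissible, and that face becomes the primal optimal face. This gives $|H|-m$ further changes, and $|H|$ in total.

*The general case.* By Tucker's theorem on complementary subspaces, the indices split into two sets $C$ and $R$ with the following properties. Some nonnegative $x^0\in\ker A$ has support $C$, and some nonnegative $s^0$ in the range of $A^T$ has support $R$. Row operations and a permutation bring $A$ to the form $A(1)$, where

$$A(t)=\begin{bmatrix}A_1&tE\\0&A_2\end{bmatrix}.$$

Here the column blocks are $C$ and $R$, and $A_1,A_2$ have full row rank. One of the blocks may be absent.

The matrix $A_1$ has no zero column, and $A_1x^0_C=0$. So it is polytopal and reduced. Next, $s^0_C=0$ forces $s^0_R$ to lie in the range of $A_2^T$, so $A_2^\perp$ is polytopal. For each $j\in R$ there is an $x\in\ker A$ with $x_j\ne0$, and $x_R\in\ker A_2$. Hence $A_2^\perp$ has no zero column, and it too is reduced.

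The problems with matrix $A(0)$ split into two independent problems. Start both with the data from the polytopal case, applied to $A_1$ and to $A_2^\perp$. Carry out all the changes in the first block, and then those in the second. This gives a central path of $A(0)$ with at least $|C|/2+|R|/2=n/2$ turns.

These turns persist for $A(t)$ with small $t>0$. Finally, $A(t)$ is equivalent to $A(1)$: multiply the columns in $R$ by $t$ and divide the lower rows by $t$. □

We can now state the lower bound.

**Theorem 3.7.** *Let $A\in\mathbb R^{m\times n}$ be reduced.*

1. *We have $\Lambda(A)\ge\tau_1\lceil n/2\rceil$.*
2. *If $A$ is polytopal, then $\Lambda(A)\ge\tau_1\alpha(A)\ge\tau_1\max\{m,n/2\}$.*
3. *If $A$ is polytopal, then $\Lambda(A)=\tau_1n/2$ if and only if $A$ is equivalent to the matrix $[I\ \ {-I}]$ of a cube.*

*Proof.* By Proposition 3.5, a path that makes $k$ turns with accuracy $\epsilon\le1/4$ has curvature at least $k(\tau_1-6\sqrt\epsilon)$. Parts 1 and 2 follow from Lemma 3.6 as $\epsilon\to0$.

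Up to the order of columns, $[I\ \ {-I}]$ is a direct sum of $m$ copies of $[1\ \ {-1}]$. Corollary 3.3 gives $\Lambda\le\tau_1m$, and part 1 gives equality.

Conversely, suppose $A$ is polytopal and $\Lambda(A)=\tau_1n/2$. Then $\alpha(A)=n/2$. If $\alpha(A)>m$, one of the first $m$ turns in Lemma 3.6 changes at least two coordinates. Proposition 3.5 would then give $\Lambda(A)\ge\tau_1n/2+\eta_n$. Hence $\alpha(A)=m=n/2$.

A generic $w$ now splits the columns into two sets of size $m$. Both attain $\alpha(A)$, so both are bases, and we may write $A=[I\ \ {-G}]$. If a column of $-G$ had a positive entry, it would lie in an open half-space together with the columns of $I$, contradicting $\alpha(A)=m$. So $G\ge0$, and by symmetry $G^{-1}\ge0$. Therefore $G$ is a permutation matrix times a positive diagonal matrix. □

The same tools show that a constant gain does not depend on using a pyramid.

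**Corollary 3.8.** *Let $d\in\mathbb R^n$. If $\bar A=\begin{bmatrix}A&0\\d^T&1\end{bmatrix}$ is polytopal, then $\Lambda(\bar A)\ge\Lambda(A)+\tau_1$.*

*Proof.* The matrix $A$ is polytopal as well. Fix admissible $(b,c)$ and $0<\epsilon\le1/4$. Choose an interval $[\mu',\mu'']$ that carries all but $\epsilon$ of $K(A,b,c)$ and has $\|u(\mu'')\|<\epsilon$.

Replace $d$ by $td$, which gives an equivalent matrix for $t>0$, and use the data $(b,1)$ and $(c,0)$. At $t=0$ the new curve is $\bar u=(u,1)$. For small $t>0$, the curvature on $[\mu',\mu'']$ is therefore at least $K(A,b,c)-2\epsilon$, and $\|\bar u(\mu'')-(0,1)\|<\epsilon$. Since $\bar u\to0$ as $\mu\to\infty$, Proposition 3.5 adds $\tau_1-6\sqrt\epsilon$. Let $\epsilon\to0$ and take the supremum over $(b,c)$. □

The turns also cost iterations. For $0<\gamma<1$, the *wide neighborhood* $\mathcal N(\gamma)$ consists of the strictly feasible pairs with $xs\ge\gamma(x^Ts/n)e$. We count segments by comparing coordinates with those of the central path, as in [1, 2].

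**Corollary 3.9.** *For every reduced $A$ and every $\gamma\in(0,1)$, there are admissible $(b,c)$ and $0<\mu'<\mu''$ with the following property. Any polygonal curve in $\mathcal N(\gamma)$ that starts with $x^Ts\ge n\mu''$ and ends with $x^Ts\le n\mu'$ has more than $n/2$ segments.*

*Proof.* Let $(x,s)\in\mathcal N(\gamma)$ and $\mu=x^Ts/n$. From $(x-x(\mu))^T(s-s(\mu))=0$, the $2n$ ratios $x_j/x_j(\mu)$ and $s_j/s_j(\mu)$ sum to $2n$. The two ratios for each $j$ have product at least $\gamma$. Hence all of them lie in $[\gamma/(2n),2n]$.

Put $\Gamma=4n^2/\gamma$ and choose $L$ with $L^{3/4}>2\Gamma$. Take a path with $k\ge n/2$ turns of accuracy $1/(4L^2)$, and let $\mu''=\mu_0$ and $\mu'=\mu_k$. By Proposition 2.3, part 2, we have $\|u-\omega_i\|\le1/4$ on $[\mu_i/L,L\mu_i]$. These windows are therefore disjoint for consecutive $i$.

It suffices to show that each interval $(\mu_i,\mu_{i-1})$ contains the value of $x^Ts/n$ at a breakpoint. If not, a single segment covers the interval. The duality gap is affine on that segment, so $x$ and $s$ are affine functions of $\mu$ on it.

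Take a coordinate $j$ in which $\omega_i$ and $\omega_{i-1}$ differ. Let $f=s_j$ if $(\omega_i)_j=1$, and $f=x_j$ otherwise. Along the segment, $f$ grows by a factor of at least $L^{3/4}/\Gamma>2$ across $[\mu_i,L\mu_i]$. It grows by a factor of at most $\Gamma L^{1/4}<L/2$ across $[\mu_{i-1}/L,\mu_{i-1}]$.

Write $f=f_0+f_1\mu$. The first estimate gives $f_1>0$ and $f_0<f_1L\mu_i\le f_1\mu_{i-1}/L$. The second growth factor is then at least $(L+1)/2$, a contradiction. □

It remains to see how close Theorem 3.7 is to the truth when $n\ne2m$. Note that $\pi/\tau_1<1.008$.

**Proposition 3.10.** *For all $0<m<n$ there is a reduced $m\times n$ matrix with $\Lambda(A)\le\pi n/2+\mathcal O(\sqrt n\log n)$.*

*Proof.* Passing to $A^\perp$, we may assume $n\ge2m$. Take the direct sum of $m-1$ copies of $[1\ \ {-1}]$ and one row of $l=n-2m+2$ entries $\pm1$, with the signs split as evenly as possible. It suffices to bound the curvature for this row by $\pi l/2+\mathcal O(\sqrt l\log l)$.

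A zero objective gives zero curvature. Otherwise we may normalize the dual problem to minimize $t$ over $[0,1]$. Its slacks are of the form $t+c_j$, with smallest constant $0$, or $c_j-t$, with smallest constant $1$. Let $h_j=d\log s_j/dt$. On the central path,

$$\frac1\mu=e^Th,\qquad \bar h:=\frac{d\log\mu}{dt}=\frac{\|h\|^2}{e^Th},\qquad \frac\kappa\mu\,d\mu=\|h(\bar he-h)\|^{1/2}\,dt .$$

Let $h^+$ be $h$ with its negative entries replaced by zero, and define $\bar h^+$ from $h^+$ in the same way. These quantities describe the problem without the slacks $c_j-t$. Its matrix is a row of equal entries, whose orthogonal complement is the matrix of a simplex. By Corollary 3.3, its curvature is at most $\pi l/2$.

For $t\le l^{-3}$, the negative entries of $h$ lie in $[-2,0)$, while $e^Th\ge1/(2t)$ and $\bar h^+\le1/t$. Hence

$$|\bar h-\bar h^+|=\frac1{e^Th}\Big|\sum_{h_j<0}h_j(h_j-\bar h^+)\Big|=\mathcal O(l).$$

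The vectors $h(\bar he-h)$ and $h^+(\bar h^+e-h^+)$ thus differ by $\mathcal O(l^{3/2}/t)$ in norm. So the range $t\le l^{-3}$ contributes at most $\pi l/2+\mathcal O(1)$.

For $t\ge l^{-3}$ we have $\mu\ge t/l\ge l^{-4}$. By Proposition 2.1, the range $l^{-4}\le\mu\le1$ contributes at most $4\sqrt l\log l$. For $\mu\ge1$ we have $\|u\|=e^Th/\|h\|\le1/\mu$, so $\kappa^2\le2/\mu$. This last range contributes $\mathcal O(1)$. □

## 4 Conclusions and further remarks

Curvature at least linear in $n$ occurs for every reduced constraint matrix once the right-hand side and the objective are chosen adversarially. The case $n=2m$, which [9] identifies as sufficient for upper bounds, also contains the matrices with the least worst-case curvature per column.

The step (5) can add any amount below $\tau_n$ and never adds more than $\tau_n$. For $n>2m$, the $n-2m$ steps in the reduction of [9] therefore have a total gain with supremum $\tau_n+\dots+\tau_{2n-2m-1}$, slightly below $\pi(n-2m)$. Corollary 3.3 rules out a better guarantee in terms of $n$ alone. It does not exclude larger gains by other constructions when $n>m+1$.

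Two questions remain open here. The first is the exact minimum of $\Lambda$ over reduced matrices when $n\ne2m$, which Theorem 3.7 and Proposition 3.10 place between $\tau_1n/2$ and $\pi n/2+\mathcal O(\sqrt n\log n)$. The second is whether a superlinear lower bound holds for all $m\times2m$ matrices whose maximal minors are all nonzero.
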